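\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Falt}{F_{\mathrm{alt}}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Sampling From Neural Networks\\ Within a Constant Factor of Uniform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_X$ be the set of labelings that a linear threshold network with
$k$ neurons and $W$ weights can give to a sample $X$ of $n$ points. Wu
and Santhanam generate each of them with probability at least
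$(W/2ekn)^W$ in polynomial time, and ask for probability
$\Omega(1/|S_X|)$. For networks with fully connected layers, we achieve
$c/|S_X|$ on every sample, in time polynomial in $n$ and $W$, where
$c>0$ depends only on the architecture. If the leading constant of the
running time may depend on the architecture, we sample arbitrarily
close to uniform. Once the first layer has two neurons, neither
dependence can be made polynomial unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

Fix the architecture of a feedforward network of linear threshold
neurons, and let $X$ be a sample of $n$ points in $\R^d$. As the
weights vary, the network produces a set $S_X$ of labelings of $X$. If
there are $k$ neurons and $W<n$ parameters, the classical bound on the
growth function is $|S_X|\le(enk/W)^W$ \cite[Section 6.2]{AB}.

Wu and Santhanam \cite{WS} asked for an algorithm, polynomial in both
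$n$ and $W$, that outputs every member of $S_X$ with probability
$\Omega(1/|S_X|)$. Their main theorem gives probability $(W/2ekn)^W$.
This measures the sampler against the bound on the growth function,
which is far larger than $|S_X|$. A network with $m$ neurons in its
first layer has only $O(n^{md})$ labelings. So the guarantee falls
short of $1/|S_X|$ by a factor of order at least $n^{W-md}$, and
possibly by much more on degenerate samples.

For a single neuron the question has since been settled. Guo and Mousa
\cite{GM}, and by another method Arenas and Schild \cite{AS},
approximate the number of chambers of a hyperplane arrangement in
polynomial time, and this yields an almost uniform sampler. (For
progress on the random walk proposed in \cite{WS}, see \cite{Marc}.)
Inserting this sampler into the argument of \cite{WS} saves a factor of
about $2^W$, but leaves the power of $n$ unchanged. We know of no
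earlier guarantee of order $1/|S_X|$ for networks with hidden layers.

We answer the question for all networks with fully connected layers,
with no assumption of general position. We give a polynomial time
sampler under which every labeling has probability at least
$c_N/|S_X|$, where $c_N$ depends on the architecture $N$ but not on $n$
or $X$ (Theorem~\ref{t:main}). If there is a second hidden layer at
least as wide as the first, then $c_N\ge2^{-(m+1)W}$. A rejection step
brings the output within any variational distance $\epsilon$ of
uniform, at a cost of a factor in the running time that depends only on
$N$ and $\epsilon$ (Theorem~\ref{t:reject}). On the other hand, if the
constant in $\Omega(1/|S_X|)$ is required to be absolute, the answer is
negative whenever $m\ge2$, unless $\mathrm{NP}=\mathrm{RP}$
(Theorem~\ref{t:hard}).

Our first sampler follows the layer by layer scheme of \cite{WS}. The
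new ingredient is a lower bound on $|S_X|$. If one neuron labels $X$ in
$R$ ways, we show that the network labels it in $\Theta(R^m)$ ways,
with constants independent of the sample (Theorem~\ref{t:count}). The
closest earlier results concern particular samples. Kowalczyk
\cite{Kow} found the exact count on a set of samples of positive
measure, and Baldi and Vershynin \cite{BV} determined $\log|S_X|$ up to
a constant factor on the Boolean cube. Our proof combines Lund's
theorem on spanned flats \cite{Lund}, a Ramsey argument, and order
shattering \cite{ARS}.

\section{Setup and Notation}

The network $N$ has $L$ layers of widths $k_1,\dots,k_L$, where
$k_L=1$, and we put $k_0=d$. As in the sampling procedure of \cite{WS},
each neuron reads the whole previous layer. It maps its input $\x$ to
$\sigma(\x^T\mathbf w+b)$, where $\sigma$ is the indicator of
$[0,\infty)$. Thus $k=\sum_{\ell\ge1}k_\ell$ and
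$W=\sum_{\ell\ge1}k_\ell(k_{\ell-1}+1)$. We write $m=k_1$ and
$W_1=m(d+1)$, and call $N$ \emph{wide} if $L\ge3$ and $k_2\ge m$. For
example, a network with two or more hidden layers of equal width is
wide.

For a sample $X=(\x_1,\dots,\x_n)$, let $H_X\subseteq\{0,1\}^n$ be the
set of its labelings by one neuron, and let $R=|H_X|$. Let $\cF$ be the
set of functions $\{0,1\}^m\to\{0,1\}$ that layers $2,\dots,L$ can
compute. Applying these coordinatewise,
\[
 S_X=\{F(y^1,\dots,y^m): F\in\cF,\ y^j\in H_X\}.
\]
A neuron can copy one of its binary inputs, so $\cF$ contains
\[
 \Falt(a)=\sigma\Bigl(\sum_{j=1}^m(-1)^{j-1}a_j-1\Bigr),
\]
which takes the value $j\bmod2$ on the string $1^j0^{m-j}$. If $N$ is
wide, $\cF$ also contains parity: the second layer computes the bits
$\sigma(a_1+\dots+a_m-j)$ for $j\le m$, and the third applies $\Falt$.

\smallskip\noindent
\textbf{Problem} (\cite{WS}) Find a polynomial time sampler that gives
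each member of $S_X$ probability $\Omega(1/|S_X|)$.
\smallskip

A \emph{sampler} always outputs a member of $S_X$. In algorithmic
statements the sample is rational, and polynomial time means polynomial
in $n$, $W$ and the bit length of the sample. The counting statements
hold for real samples.

\paragraph{Background}
Put $\hat\x=(\x,1)$, and let $P_i\subset\R^{d+1}$ be the hyperplane
orthogonal to $\hat\x_i$. A small increase in the bias moves a
parameter vector off every $P_i$ and keeps its labeling. Hence $H_X$
corresponds to the \emph{chambers} of the arrangement $P_1,\dots,P_n$,
that is, to the components of its complement. An index $i$ is a
\emph{wall} of $y\in H_X$ if flipping $y_i$ gives another member of
$H_X$.

Merging repeated points changes none of our counts, so we assume that
the points are distinct. We write $[n]=\{1,\dots,n\}$ and
$\binom n{\le r}=\sum_{i\le r}\binom ni$. The latter is at most
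$(en/r)^r$ for $n\ge r$, and at most $n^r$ for $n,r\ge2$. Since $H_X$
has VC dimension at most $d+1$, Sauer's lemma gives
$R\le\binom n{\le d+1}$. For the same reason, the average number of
walls of a member of $H_X$ is at most $2(d+1)$ \cite{HLW}.

\section{Properties of hyperplane arrangements}

We first list four known results. Order $X$ by index, and write $\aff$
for the affine hull. An affinely independent set $I\subseteq X$ is
\emph{NBC} (has no broken circuit) if, for every nonempty
$I'\subseteq I$, the first point of $X\cap\aff(I')$ belongs to $I'$.
Subsets of NBC sets are NBC.

\begin{proposition}[\cite{Zas}; see \cite{Stanley}]\label{p:nbc}
The number of NBC subsets of $X$, including the empty set, is $R$.
\end{proposition}

\begin{proposition}[{\cite[Corollary 1.3]{GM}}]\label{p:fpras}
The number of chambers of a rational centered arrangement can be
estimated to relative error $\zeta$, with failure probability at most
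$\zeta$, in time polynomial in the input length and $1/\zeta$.
\end{proposition}

The cited corollary counts the NBC sets of a matroid given by an
independence oracle. We apply it to the matroid of the normal vectors.

For $0\le i\le d$, choose a family of affine flats, each of dimension
at least one and with dimensions adding up to at most $i$, that covers
as many points of $X$ as possible. Let $U_i$ be the set of covered
points and $n_i=n-|U_i|$. Then $n=n_0\ge n_1\ge\dots\ge n_d=0$. Put
$\pi_t=n_0n_1\cdots n_{t-1}$, with $\pi_0=1$.

\begin{proposition}[{\cite[Theorem 2]{Lund}}]\label{p:lund}
There are $\delta\in(0,1)$ and $C_0\ge1$, depending only on $d$, with
the following property. If $1\le s\le d$ and $n_{s-1}\ge C_0$, then the
points of $X$ span at least $2\delta\pi_s$ flats of dimension $s-1$.
\end{proposition}

\begin{proposition}[\cite{Clarkson,HW}]\label{p:cut}
Let $\eta>0$, and give the $P_i$ nonnegative weights. With probability
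at least $1-\eta$, in time $C(d,\eta)$ times a fixed polynomial in the
input length, one can triangulate $[-1,1]^{d+1}$ into at most
$C(d,\eta)$ simplices, so that the hyperplanes meeting the interior of
any one simplex carry at most a fraction $\eta$ of the weight.
\end{proposition}

Here one draws a bounded number of hyperplanes according to the weights
and triangulates their arrangement within the cube. The conclusion is
the $\epsilon$-net theorem.

The next proposition is our main geometric step. Call a tuple
$(I_1,\dots,I_m)$ of NBC sets \emph{nested} if there are affine
functions $h_1,\dots,h_m$ such that, for every $j$,
\begin{itemize}
\item the zeros of $h_j$ in $X$ are exactly $X\cap\aff(I_j)$;
\item $h_j<0$ on $I_l$ for $l<j$, and $h_j>0$ on $I_l$ for $l>j$.
\end{itemize}
The sets in a nested tuple are disjoint.

\begin{proposition}\label{p:nested}
There is $c_0(d,m)>0$ such that every sample in $\R^d$ has at least
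$c_0(d,m)R^m$ nested $m$-tuples.
\end{proposition}

\begin{proof}
The product Ramsey theorem \cite[Section 5.1]{GRS} gives $M=M(d,m)$
with the following property for all $s\le d$. If the $s$-tuples of
two-element subsets of $[M]$ are colored with $2^s$ colors, then there
are $T_1,\dots,T_s\subseteq[M]$ of size $m+1$ such that
$\binom{T_1}2\times\dots\times\binom{T_s}2$ is monochromatic. Put
\[
 C=\max\bigl\{C_0,\ 2^{d^2}d/\delta,\ dM^2\delta^{-M^d}\bigr\},
\]
and let $s\le d$ be the number of indices $i$ with $n_i\ge C$. Let
$Y_i=X\setminus U_{i-1}$ and $B_t=Y_1\times\dots\times Y_t$, so that
$|B_t|=\pi_t$.

\emph{Step 1: an upper bound on $R$.}
Let $E$ consist of the first point of $X$ on each flat used to define
$U_1,\dots,U_d$. Then $|E|\le d^2$. Let $I$ be an NBC set disjoint from
$E$. Each of these flats $\Gamma$ contains at most $\dim\Gamma$ points
of $I$. Otherwise $I\cap\Gamma$ would span $\Gamma$, and would
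therefore contain its first point. Hence $|I\cap U_i|\le i$ for all
$i$, and in particular $t=|I|\le d$. We can list $I$ as a member of
$B_t$: choose the last entry outside $U_{t-1}$, and repeat with the
remaining points.

It follows that at most $2^{d^2}\pi_t$ NBC sets have exactly $t$ points
outside $E$. Since $\pi_t\le C^d\pi_s$ for every $t\le d$,
Proposition~\ref{p:nbc} gives
\begin{equation}\label{e:R}
 R\le2^{d^2}(d+1)C^d\,\pi_s .
\end{equation}
If $s=0$, then $R$ is bounded and the nested tuple
$(\emptyset,\dots,\emptyset)$ suffices. So assume $s\ge1$.

\emph{Step 2: a dense subset of $B_s$.}
Every spanned flat has an NBC basis $I$, obtained by scanning its
points in order and keeping those outside the hull of the points
already kept. Indeed, a point of the flat that precedes all of
$I'\subseteq I$ lies in $\aff(I\setminus I')$, which is disjoint from
$\aff(I')$.

Take this basis for each flat in Proposition~\ref{p:lund}. A basis that
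meets $E$ has $t<s$ points outside $E$, and $\pi_t\le\pi_s/C$ for such
$t$. By Step~1 there are at most $2^{d^2}d\,\pi_s/C\le\delta\pi_s$ of
these bases. Listing each of the others once, we get a set
$\cE\subseteq B_s$ with $|\cE|\ge\delta\pi_s$. Its members are NBC sets
of size $s$, and they have pairwise distinct hulls.

\emph{Step 3: a random array.}
For $i\in[s]$ and $t\in[M]$, choose $a_{i,t}\in Y_i$ uniformly and
independently. A \emph{transversal} picks one entry from each row $i$.
Call the array \emph{good} if no row has a repeated entry and all $M^s$
transversals lie in $\cE$.

As in \cite{Erdos}, all transversals lie in $\cE$ with probability at
least $\delta^{M^s}$. To see this, start with one entry per row and
expand the rows one at a time. Each expansion raises the probability,
conditioned on the other rows, to the power $M$, and Jensen's
inequality applies. A repeated entry has probability at most
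$s\binom M2/C\le\delta^{M^s}/2$. So the array is good with probability
at least $\delta^{M^s}/2$.

\emph{Step 4: a good array contains a nested tuple.}
Fix a generic linear map $\psi:\R^{d+1}\to\R^{s+1}$, so that every
independent set of $s+1$ vectors $\hat\x_i$ has independent images. For
$z=(z_1,\dots,z_s)\in\cE$ define the affine function
\[
 h_z(\x)=\det(\psi\hat z_1,\dots,\psi\hat z_s,\psi\hat\x).
\]
Its zeros in $X$ are exactly $X\cap\aff(z)$. If $z$ is a transversal of
a good array and $a\ne z_i$ is an entry of row $i$, then $h_z(a)\ne0$.
Otherwise, replacing $z_i$ by $a$ would give a second member of $\cE$
with the same hull.

Color the tuple of pairs $(\{t_i<t_i'\})_{i\le s}$ with the vector
$(\sgn h_z(a_{i,t_i'}))_{i\le s}$, where $z=(a_{i,t_i})_{i\le s}$.
Choose $T_1,\dots,T_s$ as above, with common color
$(\tau_1,\dots,\tau_s)$. In row $i$, keep the entries indexed by the
$m$ smallest elements of $T_i$.

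Let $z$ be a transversal of the kept entries, and let $a$ be a kept
entry of row $i$. If $a$ comes after $z_i$, then $\sgn h_z(a)=\tau_i$,
because the pairs in the other rows can be completed with the discarded
largest indices. If $a$ comes before $z_i$, exchanging $a$ and $z_i$ in
the determinant shows that $\sgn h_z(a)=-\tau_i$. Now reverse the order
of every row with $\tau_i=-1$, and let $z^j$ consist of the $j$th kept
entry of each row. Then $h_{z^j}$ is negative on $z^l$ for $l<j$ and
positive on $z^l$ for $l>j$. So $(z^1,\dots,z^m)$ is nested.

\emph{Step 5: counting.}
There are at most $M^{sm}$ ways to select an ordered list of $m$
distinct positions in every row. Each selection gives a uniformly
distributed member of $B_s^m$. By Steps 3 and 4 and the union bound, at
least a fraction $\delta^{M^s}M^{-sm}/2$ of $B_s^m$ is nested.
Forgetting the order within each set loses a factor of at most
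$(s!)^m$, and \eqref{e:R} completes the proof.
\end{proof}

\section{Counting labelings}

Different first layers can produce the same labeling, so we count
labelings indirectly. For $\cC\subseteq\{0,1\}^n$ and $J\subseteq[n]$,
consider the following game. Bits $y_1,\dots,y_n$ are written in this
order. An opponent writes those with index in $J$, and we write the
others. We win if $y\in\cC$. Call $J$ \emph{controllable} for $\cC$ if
we have a winning strategy. The next lemma is the order shattering
identity of \cite{ARS}, stated in terms of this game.

\begin{lemma}\label{l:game}
Exactly $|\cC|$ sets are controllable for $\cC$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being clear. Let $\cC'$ and
$\cC''$ be the sets of strings of length $n-1$ with at least one
extension and with two extensions in $\cC$, respectively. A set
$J\not\ni n$ is controllable for $\cC$ exactly when it is controllable
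for $\cC'$. A set $J\ni n$ is controllable for $\cC$ exactly when
$J\setminus\{n\}$ is controllable for $\cC''$. Finally,
$|\cC|=|\cC'|+|\cC''|$.
\end{proof}

\begin{theorem}\label{t:count}
There is $c(d,m)>0$ such that, for every sample $X$,
\[
 c(d,m)\,R^m\le|S_X|\le|\cF|\,R^m .
\]
If $N$ is wide, then also $|S_X|\ge(em)^{-W_1}R^m$.
\end{theorem}

\begin{proof}
The upper bound is immediate. For the lower bound we identify points
with their indices, and show that the union of a nested tuple is
controllable for $S_X$. A given union has at most $W_1$ points, so it
arises from at most $m^{W_1}$ nested tuples. Lemma~\ref{l:game} and
Proposition~\ref{p:nested} then give the bound with
$c(d,m)=c_0(d,m)\,m^{-W_1}$.

Let $(I_1,\dots,I_m)$ be nested, and let the later layers compute
$\Falt$. Fix $j$, and write $I_j=\{\x_{i_1},\dots,\x_{i_s}\}$ with
$i_1<\dots<i_s$. Let $g_t$ be an affine function equal to $1$ at
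$\x_{i_t}$ and to $0$ on the rest of $I_j$. Neuron $j$ will apply
$\sigma$ to
\[
 h_j+\sum_{t=1}^s\varepsilon_t\,\eta^t g_t ,
\]
where $\eta>0$ is sufficiently small. We choose the sign
$\varepsilon_t=\pm1$ when the opponent writes bit $i_t$.

We claim that the output of this neuron at $\x_p$ depends only on signs
chosen by step $p$. If $h_j(\x_p)\ne0$, the output is
$\sigma(h_j(\x_p))$. Otherwise $\x_p\in\aff(I_j)$, and the numbers
$g_t(\x_p)$ are its barycentric coordinates. Let $t$ be least with
$g_t(\x_p)\ne0$. The output is then $\sigma(\varepsilon_tg_t(\x_p))$.
Since $\x_p\in\aff(\x_{i_t},\dots,\x_{i_s})$ and $I_j$ is NBC, we have
$p\ge i_t$, as claimed.

On our own turns we can therefore write the output of the network. On
the opponent's turn $i_t$, nestedness shows that the first layer
outputs $1^{j-1}\sigma(\varepsilon_t)\,0^{m-j}$. The two choices of
$\varepsilon_t$ give different values of $\Falt$, and we take the one
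that matches the opponent's bit. This strategy wins.

Now let $N$ be wide, and let the later layers compute parity. We use
the principle, known from \cite{CGK}, that compression turns symmetric
differences into unions. Let $I_1,\dots,I_m$ be any sets controllable
for $H_X$. To control their union, we simulate the $m$ games for $H_X$
side by side. At each step we first make our moves in the games where
it is our turn. If it is our turn in all of them, we write the parity
of these moves. If not, the real opponent writes a bit, and we choose
the simulated opponents' moves so that the parity equals that bit. All
$m$ simulated strings end in $H_X$, so the real string ends in $S_X$.

There are $R^m$ such tuples. Each $I_j$ is shattered by $H_X$, so it
has at most $d+1$ elements. A given union thus arises from at most
$\binom{W_1}{\le d+1}^m\le(em)^{W_1}$ tuples.
\end{proof}

\section{Sampling labelings}

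Section~\ref{s:one} records the sampler for one neuron that follows
from \cite{GM}. Section~\ref{s:net} proves the main theorem.
Section~\ref{s:rej} brings the distribution arbitrarily close to
uniform, and Section~\ref{s:lim} shows that the dependence on the
architecture is necessary.

\subsection{A single neuron}\label{s:one}

We use the standard passage from counting to sampling \cite{JVV}. For a
subspace $V\subseteq\R^{d+1}$, let $H(V,i)$ be the set of labelings of
$\x_1,\dots,\x_i$ by parameters in $V\setminus(P_1\cup\dots\cup P_i)$.
It is empty exactly when one of these hyperplanes contains $V$, which
is easy to test. Otherwise its size is the number of chambers of an
arrangement in $V$. Membership in $H(V,i)$ is a linear program.
Algorithm DR (deletion and restriction) is first called with
$(\R^{d+1},n)$.

\begin{algorithm}[t]
\caption{DR$(V,i)$}
\textbf{Input:} a subspace $V$ and an index $i$ with
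$H(V,i)\ne\emptyset$\\
\textbf{Output:} a member of $H(V,i)$
\begin{itemize}
\item[1.] If $i=0$, return the empty string.
\item[2.] Compute estimates $r'$ of $|H(V,i-1)|$ and $r''$ of
 $|H(V\cap P_i,i-1)|$. Use $0$ for an empty set, and a value in
 $[1,2^n]$ otherwise.
\item[3.] With probability $r'/(r'+r'')$, let $y=\mathrm{DR}(V,i-1)$.
 Return $(y,1)$ if it is in $H(V,i)$, and $(y,0)$ if not.
\item[4.] With the remaining probability, let
 $y=\mathrm{DR}(V\cap P_i,i-1)$ and return $(y,0)$.
\end{itemize}
\end{algorithm}

\begin{lemma}\label{l:one}
Algorithm DR can be run in time polynomial in the input length and
$1/\epsilon$ so that it always returns a member of $H_X$, and returns
each with probability at least $(1-\epsilon)/R$.
\end{lemma}

\begin{proof}
Since $V\not\subseteq P_i$, every member of $H(V,i-1)$ has an extension
in $H(V,i)$. It has two exactly when it lies in $H(V\cap P_i,i-1)$.
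Hence every labeling is produced by exactly one sequence of branches.
With exact counts, the probabilities along that sequence telescope to
$1/R$.

Use Proposition~\ref{p:fpras} with $\zeta=\epsilon/(5n)$, and realize
both branch probabilities to relative error $\zeta$ with fair bits.
Each branch is then taken with at least
$(1-2\zeta)(1-\zeta)^2/(1+\zeta)\ge1-5\zeta$ times its ideal
probability, and there are $n$ branchings.
\end{proof}

\subsection{Sampling for layered networks}\label{s:net}

We now process the layers in order, as in \cite{WS}. Let $X^1=X$. For
each neuron of layer $\ell$, draw a member of $H_{X^\ell}$
independently by Algorithm DR with $\epsilon=1/(2k)$, and find weights
for it by linear programming. The outputs of the layer form the next
sample $X^{\ell+1}$. Return the labeling of the last neuron.

\begin{theorem}\label{t:main}
This sampler runs in polynomial time. For every architecture $N$ there
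is $c_N>0$ such that, for every $n$, every sample $X$ of size $n$ and
every $v\in S_X$,
\[
 \Pr[v]\ge\frac{c_N}{|S_X|}.
\]
If $N$ is wide, one can take $c_N=2^{-(m+1)W}$. For every architecture
with $W<n$, we also have $\Pr[v]\ge\frac12(W/ekn)^W$.
\end{theorem}

\begin{proof}
The running time follows from Lemma~\ref{l:one}. Fix weights that
produce $v$, and let $X^1,\dots,X^L$ be the inputs of the layers under
these weights. The sampler returns $v$ whenever it reproduces the
labeling of every neuron. Since $(1-1/(2k))^k\ge1/2$,
\begin{equation}\label{e:prod}
 \Pr[v]\ge\frac12\prod_{\ell=1}^L|H_{X^\ell}|^{-k_\ell}.
\end{equation}
For $\ell\ge2$, each point of $X^\ell$ is a function of the $m$ output
bits of the first layer. So $X^\ell$ has at most $2^m$ distinct points,
and Sauer's lemma gives $|H_{X^\ell}|\le2^{m(k_{\ell-1}+1)}$. Therefore
\[
 \Pr[v]\ge2^{-m(W-W_1)-1}R^{-m}.
\]
By Theorem~\ref{t:count} we may take $c_N=2^{-m(W-W_1)-1}c(d,m)$. For a
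wide network we may replace $c(d,m)$ by $(em)^{-W_1}$. Since
$em\le2^{m+1}$ and $W>W_1$, the resulting constant is at least
$2^{-(m+1)W}$.

For the last claim, let $w_i$ be the number of parameters of neuron
$i$. Sauer's lemma and the weighted AM--GM inequality give
\[
 \prod_\ell|H_{X^\ell}|^{k_\ell}
 \le\prod_{i=1}^k\Bigl(\frac{en}{w_i}\Bigr)^{w_i}
 \le\Bigl(\frac{enk}W\Bigr)^W,
\]
and we apply \eqref{e:prod}.
\end{proof}

\begin{remark}
By the last claim, the guarantee is always at least $2^{W-1}$ times
that of \cite{WS}. The running time is a larger polynomial than their
$O(nW^3)$. For networks that are not wide, our $c_N$ comes from
Ramsey's theorem and is extremely small. We do not know whether
$2^{-O(W)}$ is attainable with one hidden layer of fixed width.
\end{remark}

\subsection{A rejection approach}\label{s:rej}

Let $\mathcal T=\cF\times H_X^m$. For
$\omega=(F,y^1,\dots,y^m)\in\mathcal T$, put
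$\phi(\omega)=F(y^1,\dots,y^m)$, and call $\omega$ a
\emph{representation} of this labeling. Following Karp, Luby and Madras
\cite{KLM}, we draw $\omega$ at random and accept it only if it is a
distinguished representation of $\phi(\omega)$. Finding a
representation of a given labeling is NP-hard in general \cite{BR}, but
it is enough to do so for most labelings.

\paragraph{Cells}
Fix $\eta>0$. Let $p_i$ be the fraction of members of $H_X$ that have
$i$ as a wall, so that $\sum_ip_i\le2(d+1)$. The number $p_iR/2$ counts
the chambers into which the other hyperplanes cut $P_i$. Hence
Proposition~\ref{p:fpras} estimates all the $p_i$ within a factor of
two. Apply Proposition~\ref{p:cut} to these estimates, with parameter
at most $\eta/(8d+8)$, and call the open simplices \emph{cells}. Let
$Z(\Delta)$ be the set of $i$ for which $P_i$ meets the cell $\Delta$.
With probability as close to one as we wish,
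\begin{equation}\label{e:zone}
 \sum_{i\in Z(\Delta)}p_i\le\eta\qquad\text{for every cell }\Delta .
\end{equation}

Given $F\in\cF$ and cells $\Delta_1,\dots,\Delta_m$, call $i$
\emph{private} to $j$ if it lies in $Z(\Delta_j)$ and in no
$Z(\Delta_l)$ with $l\ne j$. The cells then determine the outputs of
all other first-layer neurons at $\x_i$. Call such an $i$
\emph{visible} to $j$ if $F$, with these outputs inserted, depends on
its $j$th argument. In that case the label of $\x_i$ dictates the
output of neuron $j$. Algorithm Decode uses this information. It is
deterministic once the cells are fixed.

\begin{algorithm}[t]
\caption{Decode$(v)$}
\textbf{Input:} a labeling $v\in S_X$\\
\textbf{Output:} a representation of $v$, or failure

\smallskip
For each $F\in\cF$ and each tuple of cells $(\Delta_1,\dots,\Delta_m)$,
in a fixed order:
\begin{itemize}
\item[1.] For each $j$, use linear programming to find a point of
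 $\Delta_j$ strictly on the dictated side of $P_i$ for all $i$ visible
 to $j$. Let $z^j\in H_X$ be its labeling.
\item[2.] If all $m$ points exist and $F(z^1,\dots,z^m)=v$, return
 $(F,z^1,\dots,z^m)$.
\end{itemize}
If nothing was returned, report failure.
\end{algorithm}

\begin{lemma}\label{l:decode}
If \eqref{e:zone} holds, Algorithm Decode fails on at most
$m^2\eta|\mathcal T|$ members of $S_X$.
\end{lemma}

\begin{proof}
For each $y\in H_X$, fix a cell $\Delta(y)$ that meets the chamber of
$y$. Call $(F,y^1,\dots,y^m)$ \emph{bad} if, for some $l\ne j$, a wall
of $y^j$ lies in $Z(\Delta(y^l))$. By \eqref{e:zone}, at most a
fraction $m^2\eta$ of $\mathcal T$ is bad. It suffices to show that
Decode succeeds on every $v\in S_X$ that has no bad representation.

Let $(F,y^1,\dots,y^m)$ represent such a $v$, and consider the
iteration with this $F$ and with $\Delta_j=\Delta(y^j)$. The linear
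programs are feasible, and the chamber of each $z^j$ meets $\Delta_j$.
Fix $j$. Move the parameters of neuron $j$ along a generic segment in
$\Delta_j$, from the chamber of $y^j$ to that of $z^j$, and keep every
other neuron $l$ at $y^l$. The segment crosses, one at a time, the
hyperplanes $P_i$ with $y^j_i\ne z^j_i$. These indices lie in
$Z(\Delta_j)$, and none is visible to $j$.

A crossing at an index that is private but not visible leaves the
output of the network unchanged. Suppose that some crossed index is not
private to $j$. Just before the first such crossing, the output is
still $v$, and neuron $j$ has a wall in $Z(\Delta(y^l))$ for some
$l\ne j$. This is a bad representation of $v$, a contradiction.

So, for every $j$, the strings $y^j$ and $z^j$ differ only at indices
that are private but not visible to $j$. These sets of indices are
disjoint for different $j$. Hence $F(z^1,\dots,z^m)=v$.
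\end{proof}

\begin{theorem}\label{t:reject}
For every architecture $N$ and every $\epsilon\in(0,1)$, there is a
sampler whose output is within variational distance $\epsilon$ of
uniform on $S_X$, for every $X$. Its running time is $C(N,\epsilon)$
times a polynomial in the input length, and this polynomial does not
depend on $N$ or $\epsilon$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:count}, $|S_X|\ge c|\mathcal T|$ with
$c=c(d,m)/|\cF|$. Construct the cells with $\eta=c\epsilon/(4m^2)$ and
failure probability at most $\epsilon/4$. If this succeeds, then by
Lemma~\ref{l:decode} the set $S'$ on which Decode succeeds satisfies
$|S'|\ge(1-\epsilon/4)|S_X|$.

In each of $T=\lceil(2/c)\ln(4/\epsilon)\rceil$ rounds, draw
$\omega\in\mathcal T$. If $\mathrm{Decode}(\phi(\omega))=\omega$, stop
and output $\phi(\omega)$. If no round stops, output the all-ones
labeling.

Suppose first that the draws are exactly uniform. Every member of $S'$
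has exactly one accepted representation, so an accepted output is
uniform on $S'$. Each round accepts with probability at least $c/2$, so
all rounds reject with probability at most $\epsilon/4$. Finally,
Lemma~\ref{l:one} lets us make each draw within distance
$\epsilon/(4T)$ of uniform. The four errors add up to at most
$\epsilon$. The number of rounds, and the number of linear programs in
each, depend only on $N$ and $\epsilon$.
\end{proof}

By comparison, listing $S_X$ takes time of order at least $n^{md}$ for
a sample in general position.

\subsection{Limits of polynomial time sampling}\label{s:lim}

If $m=1$, then $S_X=H_X$, and Lemma~\ref{l:one} samples almost
uniformly. This is the only such case.

\begin{theorem}\label{t:hard}
Fix any widths $k_1,\dots,k_L$ with $k_1\ge2$, and let $d$ be part of
the input.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time sampler
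 gives every labeling probability at least $1/(\poly(n,W)|S_X|)$, and
 none is within variational distance $1/2$ of uniform.
\item[(b)] There is $\gamma>0$ such that, unless
 $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm
 approximates $|S_X|$ within a factor $2^{\gamma W}$.
\item[(c)] Let $0<\epsilon<1$. If a polynomial time sampler gives every
 labeling probability at least $2^{-W^{1-\epsilon}}/|S_X|$, then 3SAT
 with $M$ clauses has a randomized algorithm with running time
 $2^{O(M^{1-\epsilon/2})}$.
\end{itemize}
\end{theorem}

The proof is in the Appendix. The conclusion of (c) contradicts the
randomized form of the Satisfiability Hypothesis of Stearns and Hunt
\cite{SH}. We do not assume the stronger Exponential Time Hypothesis,
whose refutation has been announced (see \cite{MIT}).

For wide networks of fixed widths, (c) shows under this hypothesis that
the factor $2^{-O(W)}$ in Theorem~\ref{t:main} has the best possible
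power of $W$. For the same networks, Theorem~\ref{t:count} and
Proposition~\ref{p:fpras} approximate $|S_X|$ within $2^{O(W)}$, which
matches (b).

\appendix[Proof of Theorem~\ref{t:hard}]

We build a sample out of many small pieces. Each piece has input
coordinates of its own, and all pieces also share some coordinates.
Many pieces can be shattered at once only if the shared weights nearly
satisfy a given formula.

\paragraph{One piece}
For a subspace $V\subseteq\R^q$, a function $F\in\cF$ and offsets
$\theta^1,\dots,\theta^m\in\R^q$, let
\[
 \Lambda(F,\theta)=
 \{F(\sigma(\theta^1+y^1),\dots,\sigma(\theta^m+y^m)):y^j\in V\}.
\]

\begin{lemma}\label{l:gadget}
Let $m\ge2$. There are an integer $q$, a rational subspace
$V\subseteq\R^q$ containing the constant vectors, an open cone
$K\subset\R^q$, a vector $\beta\in\mathbb Z^q$ and a function
$F^*\in\cF$ with the following properties.
\begin{itemize}
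\item[(i)] If every $\theta^j$ lies in $K\cup(-K)$, then
 $|\Lambda(F,\theta)|\le2^q-1$ for every $F\in\cF$.
\item[(ii)] If the $\theta^j$ all lie in $K$, or all lie in $-K$, then
 $|\Lambda(F^*,\theta)|=2^q-1$.
\item[(iii)] If $\theta^1=\beta$ and the other $\theta^j$ lie in $K$,
 then $|\Lambda(F^*,\theta)|=2^q$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case 1: $m\ge3$, or $m=2$ and $k_2\ge2$.}
Let $F^*=\Falt$ if $m\ge3$. If $m=2$, the network is wide, and we let
$F^*$ be parity. In both situations $F^*(a)$ equals the alternating sum
$a_1-a_2+\cdots$ whenever that sum is $0$ or $1$. Take $q=m+1$. Let $V$
consist of the constant vectors and $K$ of the strictly decreasing
vectors, and let $\beta=(q,q-1,\dots,3,1,2)$. A neuron with offset in
$K$ outputs exactly the strings $\p_t=1^t0^{q-t}$, $0\le t\le q$.

For (i), append a position $q+1$, at which neurons with offset in $K$
output $0$ and the others output $1$. Each neuron changes value at most
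once along positions $1,\dots,q+1$. So $F$ changes value at most $q-1$
times, and its value at $q+1$ does not depend on the $y^j$. The string
that would require $q$ changes is missing.

For (ii), reversing the coordinates reduces to offsets in $K$. Every
binary string is uniquely an alternating sum
$\p_{t_1}-\p_{t_2}+\cdots$ with $q\ge t_1>t_2>\dots\ge1$. All strings
but one have at most $m$ terms. For these, give $\p_{t_j}$ to neuron
$j$, and $\p_0$ to any unused neuron.

In (iii), neuron $1$ can output $\p_t$ for $t\ne q-1$, and also
$\p_q-\p_{q-1}+\p_{q-2}$. The latter supplies the first three terms of
the exceptional string, and the next $m-2$ neurons supply the rest. The
other strings are obtained as before, unless $t_1=q-1$. In that case
exchange the tasks of neurons $1$ and $3$ if $m\ge3$, or of neurons $1$
and $2$ if $m=2$. This does not change the value of $F^*$.

\emph{Case 2: $m=2$ and $k_2=1$.}
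Now $\cF$ consists of the threshold functions of two bits. Let
$F^*=\Falt$, which is $a_1\wedge\neg a_2$. Take $q=4$, let $V$ be
spanned by $(1,1,1,1)$ and $(1,2,3,4)$, and put
\[
 K=\{(0,s,t,0):0<2s<t\}+V,\quad\beta=(0,-1,1,0).
\]
A neuron with offset $\theta$ outputs $1$ on those of the planar points
$(i,\theta_i)$ that lie on or above a nonvertical line of its choice.

For $\theta\in\pm K$, the second point lies inside the triangle formed
by the others. So a neuron that is constant on positions $1,3,4$ takes
the same value at position $2$. For each $F\in\cF$ there is a bit $b$
such that $F^{-1}(b)$ is a subcube. If $F$ equals $b$ at positions
$1,3,4$, it therefore equals $b$ at position $2$. This proves (i).

Steep lines give every $\p_t$, whatever the offset. So $F^*$ produces
the eleven strings whose ones are consecutive. It also produces every
string of neuron $1$, and the complement of every string of neuron $2$.
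An offset in $K$ allows $1010$, $0110$ and $0010$, and an offset in
$-K$ allows their complements. In (ii) we thus obtain the four further
strings $1010$, $0101$, $1001$ and $1101$. In (iii), neuron $2$
supplies the last three of these, and the offset $\beta$ allows $1010$
and $1011$.
\end{proof}

\paragraph{The sample}
By \cite{Dinur}, there is $\rho>0$ such that a 3SAT instance with $M$
clauses can be converted in polynomial time into one with
$M'\le M(\log M)^{O(1)}$ clauses, as follows. A satisfiable instance
stays satisfiable. For an unsatisfiable instance, every assignment
violates at least a fraction $\rho$ of the new clauses. We work with
the new formula, which has at most $3M'$ variables. All constants below
depend only on $\rho$ and the widths.

Choose $t$ with $(1-\rho)^t\le1/(8m)$. Draw $B=240mM'$ \emph{blocks},
each consisting of $t$ independent uniformly random clauses. In the
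unsatisfiable case, the Chernoff bound shows that a given assignment
satisfies more than $B/(4m)$ blocks with probability at most
$e^{-10M'}$. So with probability at least $0.99$ no assignment does,
and we assume this from now on.

Put $T=12mt8^t$ and $G=TB$. Each first-layer neuron has a weight on
each shared coordinate. We name these weights $\xi$, $\eta$, and $u_r$
for each variable $r$. A \emph{test} consists of a block, with
variables $r_1,\dots,r_l$ where $l\le3t$, an assignment
$a\in\{0,1\}^l$ that satisfies the block, and an integer $z\in[T]$.
There are $Q\le8^tG$ tests. With each we associate the linear form
\[
 \lambda=\eta+\sum_{i=1}^lz^i(u_{r_i}-a_i\xi).
\]
Combining equations by powers of $z$ is a standard device; compare
\cite{ABSS}.

By Lagrange interpolation there is $\mu\in(0,1/2]$ with the following
property. If a polynomial of degree at most $3t$ is less than $\mu$ in
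absolute value at $3t+1$ points of $[T]$, then its coefficients are
less than $1/2$ in absolute value. Since $K$ is an open cone, a large
multiple $\alpha$ of an integer vector in $K$ satisfies
\begin{equation}\label{e:cone}
 \lambda\alpha+\xi\beta\in\sgn(\lambda)K
 \quad\text{whenever }|\lambda|\ge\mu|\xi|>0 .
\end{equation}

For each test, the sample has $D$ pieces of $q$ points, where the
constant $D$ is chosen below. Each piece has $\dim V$ coordinates of
its own. In these, its $i$th point carries the $i$th entries of a fixed
integer basis of $V$. In the shared coordinates, that point carries the
coefficients of the linear form $\lambda\alpha_i+\xi\beta_i$. Its other
coordinates are zero. Thus $n$ and $W$ are $O(M')$, and all entries are
bounded integers.

Fix $F$ and the shared weights of all first-layer neurons. On a piece,
a neuron has offset $\theta=\lambda\alpha+\xi\beta$, and its bias is
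absorbed into $V$. As the remaining weights vary, the pieces receive
arbitrary labelings from their sets $\Lambda(F,\theta)$, independently
of one another.

Call a test \emph{full} in $v\in\{0,1\}^n$ if all $2^q$ strings occur
among its $D$ pieces. Call $v$ \emph{rich} if more than $G/2$ tests are
full in it. This can be checked in polynomial time.

\paragraph{Unsatisfiable formulas}
We claim that no $v\in S_X$ is rich. Realize $v$ with no first-layer
parameter vector on any $P_i$. After a small perturbation, $\xi\ne0$
for every first-layer neuron. Say that a neuron \emph{passes} a test if
$|\lambda|<\mu|\xi|$. By \eqref{e:cone} and Lemma~\ref{l:gadget}(i),
every full test is passed by some neuron.

Fix a neuron, and round each $u_r/\xi$ to the nearer of $0$ and $1$.
Suppose the neuron passes more than $3t$ tests with the same block and
the same $a$. The choice of $\mu$ gives $|u_{r_i}/\xi-a_i|<1/2$ for all
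$i$. So the rounded assignment restricts to $a$ and satisfies the
block. This happens for at most $B/(4m)$ pairs of a block and an
assignment. The neuron therefore passes at most
\[
 \frac{TB}{4m}+3t8^tB=\frac G{2m}
\]
tests. Summing over the $m$ neurons proves the claim.

\paragraph{Satisfiable formulas}
Use $F^*$. Give every first-layer neuron $\xi=1$ and the same
satisfying assignment $u$. Put $\eta=0$ for neuron $1$, and $\eta=1/2$
for the others. On each test, the value of $\lambda$ for neuron $1$ is
an integer. If it is nonzero, all $m$ values have the same sign and are
at least $1/2$ in absolute value, so Lemma~\ref{l:gadget}(ii) applies.
If it is zero, Lemma~\ref{l:gadget}(iii) applies. The latter happens
for the $G$ tests in which $a$ is the restriction of $u$. With
$f=2^q-1$ and $\nu=2^q/f$, we obtain
\[
 |S_X|\ge\Xi:=f^{DQ}\nu^{DG}.
\]

\paragraph{Conclusion}
To describe a string that is not rich, state for each test either that
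it is full or a string that it omits, and then label the pieces. This
shows that the number of such strings is at most
\[
 (2^q+1)^Qf^{DQ}\nu^{DG/2}\le8^{-G}\,\Xi ,
\]
provided $D$ is chosen so that $(2^q+1)^{8^t}\nu^{-D/2}\le1/8$.

Thus $|S_X|\ge\Xi$ for a satisfiable formula, and $|S_X|\le8^{-G}\Xi$
for an unsatisfiable one. An approximation within a factor $2^G$
separates the two cases, and $G=\Omega(W)$. Since
$\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$,
this proves (b).

Moreover, at least $7/8$ of $S_X$ is rich in the satisfiable case, and
none of it is in the unsatisfiable case. In the satisfiable case, a
sampler within distance $1/2$ of uniform outputs a rich labeling with
probability at least $3/8$. A sampler with $\Pr[v]\ge c/|S_X|$ for all
$v$ does so with probability at least $7c/8$, so $O(1/c)$ runs decide
satisfiability with bounded error. This proves (a). Taking
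$c=2^{-W^{1-\epsilon}}$ and using $W\le M(\log M)^{O(1)}$ proves (c).
\hfill$\square$

\end{document}
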